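# Optimal Pay Ladders in Markets for Matching with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sam, and Shin (2023) show that a planner who regulates wages in a matching market with signaling loses nothing by permitting an interval. Their argument lets firms randomize. This paper asks what she should permit when wages are deterministic. We use their parametrized model with a productive signal. The planner chooses any closed set of wages, together with her preferred stronger monotone equilibrium. The answer at the bottom of the market depends on whether the lower tail exponent $\gamma$ of worker types exceeds an explicit number $\gamma^*$. If $\gamma<\gamma^*$, every optimum lets the lowest types separate as they would without regulation. If $\gamma>\gamma^*$, no interval is optimal: every optimum divides the lowest types into infinitely many pay grades, whose wages are asymptotically geometric with a ratio that we identify. For power distributions with $\gamma>\gamma^*$, the grades cover the whole market. We also find the exact worst-case loss, over type distributions, from confining the planner to intervals.

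## 1 Introduction

A central question in the theory of delegation is whether a principal can improve on a floor and a ceiling. With a single agent, the answer depends on preferences and on the type distribution (Holmström (1984), Melumad and Shibano (1991), Alonso and Matouschek (2008), Amador and Bagwell (2013)).

Han, Sam, and Shin (2023, henceforth HSS) bring delegation to a market. Senders (workers) choose a costly action (education) and then match with receivers (firms), whose reactions (wages) a planner regulates. HSS prove an *Interval Delegation Principle*: intervals suffice for every type distribution. The reason is that utilities are quasilinear and receivers may randomize their messages to the planner, so a lottery fills any gap that she leaves.

This paper asks what happens when a job offer must name a definite wage. Does the planner then want gaps? How many, and where? How much can she lose by using an interval?

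We take the parametrized model of HSS. Output has elasticity $a\in(0,1)$ in the action, and $q\ge0$ measures the relative heterogeneity of receivers. The planner picks a closed set of reactions and a stronger monotone equilibrium to maximize aggregate net surplus. We assume that the density $g$ of sender types satisfies $1+zg'(z)/g(z)\to\gamma>0$ as $z\to0$. The critical exponent is
$$\gamma^*=q+1+\frac{a(q+2)(3q+4)}{2(2-a)}.\tag{1}$$

Theorem 1 shows that if $\gamma<\gamma^*$, every optimum leaves the actions of the lowest senders unchanged. If $\gamma>\gamma^*$, every optimum sorts them into an infinite ladder of pools. The ratio of successive wages then converges, and its limit depends only on $(a,q,\gamma)$. Theorem 2 shows that for power distributions with $\gamma>\gamma^*$ the ladder extends to the top of the market. Theorem 3 shows that the worst-case ratio of optimal surplus to the best interval's surplus equals the ratio of first-best to unregulated surplus.

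Pools matter because of their effect on the types above them. When the lower tail is thin, the mean of a low pool lies close to its top. The top sender and her receiver can then earn more together than under separation, so higher senders need less wasteful signaling to deter imitation. Since the lowest types are few, the planner arranges them to maximize this effect. A geometric ladder does so.

### 1.1 Related literature

The closest works are HSS and Han, Sam, and Shin (2024), which studies the frontier between sender and receiver surplus. Both optimize over intervals.

The value of coarse sorting is studied by Hoppe, Moldovanu, and Sela (2009), Krishna et al. (2022), and Frankel and Kartik (2026). Optimal monotone partitions are characterized by Rayo (2013), Kleiner, Moldovanu, and Strack (2021), Onuchic and Ray (2023), and Whitmeyer (2026). In the latter problems the objective is, or reduces to, a sum over the cells of the partition. That fails here, because the action is productive and depends nonlinearly on all lower cells. Whitmeyer, whose action is unproductive, gives conditions for a single bottom pool or for finitely many categories. We obtain either separation or infinitely many categories at the bottom.

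Proving discreteness by merging short intervals is an idea of Bergemann, Heumann, and Morris (2022), also used by Whitmeyer. In their screening problem the gain from merging has a larger order than the loss. Here the orders agree, and a threshold results. Geometric partitions arise in Ali, Lewis, and Vasserman (2023) and Liu (2026), through a different mechanism: a monopolist's cutoff is applied repeatedly. Our reduction uses the envelope formula of Myerson (1981), which Frankel and Kartik also connect to signaling. Our convergence argument is modeled on turnpike arguments in growth theory.

## 2 Preliminaries

There is a unit mass of senders and a unit mass of receivers. Sender types $z\in[0,1]$ have distribution $G$. The receiver at the same quantile as $z$ has type $kz^q$, with $k>0$ and $q\ge0$. If sender $z$ with action $s>0$ matches with receiver $x$ at reaction $t$, their utilities are
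$$t-\beta s^2/z\qquad\text{and}\qquad As^axz-t,$$
where $A,\beta>0$ and $0<a<1$. Action $0$ means staying out, which yields zero. Type $0$ stays out. We maintain the following assumption throughout.

**Assumption 1.** $G$ has a positive, continuously differentiable density $g$ on $(0,1)$, and $\gamma(z):=1+zg'(z)/g(z)\to\gamma\in(0,\infty)$ as $z\to0$.

When receivers cannot randomize, a mechanism of HSS amounts to its range, a closed set $T\subset\mathbb R_+$. Their equilibrium notion becomes the following.

**Definition 1.** Given $T$, a *competitive signaling equilibrium* (CSE) specifies an action for each sender, a belief for each action, a reaction in $T$ for each positive on-path action, and an assignment of receivers to actions, such that:

1. every agent's action is best for that agent among the on-path actions and staying out;
2. beliefs follow Bayes' rule on the path, and the two sides have the same distribution of actions;
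3. given the beliefs, no sender and receiver both strictly gain from some action and some reaction in $T$.

A CSE is *stronger monotone* if actions are nondecreasing in types and reactions are nondecreasing in actions, and if belief supports and sets of assigned receivers are nondecreasing in actions in the following sense: every element for a lower action is at most every element for a higher one.

The planner chooses $T$ and a stronger monotone CSE to maximize aggregate net surplus. Let $\Pi^*$ be her value, and let $\Pi^I$ be her value when $T$ must be an interval. Put
$$\alpha=\frac a2,\qquad \nu=\frac1{1-\alpha},\qquad b=q+1,\qquad N=(b+1)\nu,\qquad d=N-b.$$
Then $d-1=\alpha N>0$ and $\gamma^*=b+\frac12(3b+1)(d-1)$. We choose units of actions and money so that $Ak=1$ and $\beta=d/N$.

## 3 Implementation through Sets with Gaps

### 3.1 Schedules

Let $s:(0,u]\to\mathbb R_+$ be nondecreasing and left-continuous, where $u\le1$. A *pool* is a maximal open interval on which $s$ is constant. The other points of $(0,u]$ are *cuts*. Write $m(z_1,z_2)=\mathbb E[z\mid z_1<z<z_2]$. Set $m(z)=m(z_1,z_2)$ if $z\in(z_1,z_2]$ for a pool $(z_1,z_2)$, and $m(z)=z$ otherwise. Define
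$$w=z^b,\qquad Q=ms^a,\qquad P=\beta s^2,\qquad R=wQ-P.$$

**Definition 2.** The function $s$ is a *schedule* if
$$R(z)\ge\max\{0,\;z^bQ(z')-P(z')\}\quad\text{for all }z,z'\in(0,u].\tag2$$

By the envelope formula, (2) is equivalent to $R(z)=\int_0^zQ\,dw$. Thus $R$ is convex in $w$ and affine on pools, and $d(R/w)=P\,dw/w^2$. We often name a schedule by its $R$. Since $R\ge0$,
$$\beta s^{2-a}\le wm.\tag3$$
In particular $s(0+)=0$, and a pool that starts at $0$ stays out of the market.

If $z$ is a cut, then $s(z')>s(z)$ for all $z'>z$. Otherwise $m$ would jump at $z$ while $s$ would not. Continuity of $R$ would force $s(z)=0$, and $z$ would lie inside a pool. Hence $m(z)$ is the Bayesian mean attached to the action $s(z)$.

**Proposition 1.**

*(i) In a stronger monotone CSE, actions agree with a schedule on $(0,1]$ outside a countable set of types. Aggregate net surplus is*
$$\Pi(R)=\int_0^1\frac{R(z)}z\,dG(z).$$

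*(ii) Every schedule on $(0,1]$ arises in a stronger monotone CSE in which $T$ is the closure of the set of reactions paid, together with $0$.*

*(iii) If a stronger monotone CSE pays $t$ to a pool $(z_1,z_2)$ with $0<z_1<z_2<1$, then $T\cap(t,t+\varepsilon)=\emptyset$ for some $\varepsilon>0$.*

**Proof.** (i) Monotone matching and market clearing assign receiver $z^q$ to action $s(z)$ for all but countably many $z$. If $q=0$, label the identical receivers in this way. Add the constraints of sender $z$ and receiver $z^q$ and multiply by $z$. The reactions cancel, and left limits give (2). Receiver $z^q$ has expected output $z^qQ$ and sender $z$ has cost $P/z$, which gives $\Pi$.

(ii) Let $t(z)=z^qQ(z)-\int_0^zQ(x)\,d(x^q)$. The receivers' constraints hold because $Q$ is nonnegative and nondecreasing. As measures, $dt=z^q\,dQ$ and $dP=w\,dQ=z\,dt$. Sender $z$ therefore gains $\int_z^{z'}(1-x/z)\,dt(x)\le0$ by imitating $z'$. Letting $z'\to0$ gives participation.

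Attribute an off-path action $s'$ to the cut $z'=\sup\{z:s(z)<s'\}$. These beliefs are stronger monotone. Every $t'\in T$ satisfies either $t'\le t(z')$, or $z'<1$ and $t'\ge t(z'+)$. In the first case no sender prefers $(s',t')$ to the contract of $z'$. In the second case no receiver prefers it to the limit of the contracts just above $z'$. At an on-path action, a change of reaction hurts one party.

(iii) The mean $m$ jumps at $z_2$, so $s$ does too. Actions just above the pooled one are thus off the path, and beliefs about them are supported in $[z_2,1]$. If $T$ had points just above $t$, a pooled sender and her receiver would both gain from a small raise and a much smaller increase in the action. ∎

By (iii), an interval allows only exclusion at the bottom and one pool at the top. These are the well-behaved equilibria of HSS. With gaps, the planner maximizes $\Pi$ over all schedules.

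### 3.2 States

The *laissez-faire* schedule is $s=z^{N/2}$, with $R^0=(b/N)z^N$ and surplus $\Pi^0$. We call $r=R/R^0$ the *state*. Almost everywhere,
$$zr'=N(Q/z^d-r).\tag4$$

Suppose that $m(z)=z$, and write $s^{2-a}=yz^{b+1}$. Then $Q=y^{\nu-1}z^d$, $P=\beta y^\nu z^N$, and $r=y^{\nu-1}(N-dy)/b$. The state is largest at the efficient action $y_e=(d-1)/d$, where it equals
$$r_e=\frac{q+2}{q+1}\left(\frac{a(q+2)}{2+a+aq}\right)^{a/(2-a)}.\tag5$$
It decreases from $r_e$ to $0$ on $[y_e,N/d]$. Let $y(r)$ be the inverse of this branch, so that $y(1)=1$. Define
$$f(r)=\frac{Nd}b\,y^{\nu-1}(y-1),\qquad D(r)=\frac1{1-\alpha wQ/P}=\frac y{y-y_e},\qquad \kappa(r)=b\,(D(r)-1).$$
The function $f$ is continuous on $[0,r_e]$ and has the sign of $1-r$. The function $D$ increases to infinity on $[0,r_e)$, and $D(1)=d$.

Let $m_\gamma$ be the conditional mean under $G=z^\gamma$, and put $\ell(x)=\log(\sinh x/x)$. If $z_2/z_1=e^{2\theta}$, then
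$$\log m_\gamma(z_1,z_2)=\log\sqrt{z_1z_2}+\ell((\gamma+1)\theta)-\ell(\gamma\theta).$$
Since $0<\ell''(x)<x^{-2}$,
$$0<\partial_\gamma\log m_\gamma<\frac1{\gamma(\gamma+1)}.\tag6$$
Near zero, the likelihood ratio order gives $m_{\gamma-\varepsilon}\le m\le m_{\gamma+\varepsilon}$. Therefore
$$m(z_1,z_2)/m_\gamma(z_1,z_2)\to1\quad\text{as }z_2\to0,\text{ uniformly in }z_1<z_2.\tag7$$

**Lemma 1.** *Let $R$ be a schedule on $(0,u]$.*

*(i) At every cut, $0\le r\le r_e$. At a cut $z<u$, the action $s(z+)$ is the larger root of $w\,m(z+)s^a-\beta s^2=R(z)$.*

*(ii) $R$ can be extended beyond $u$ by a pool of any length, by separation, or by following any other schedule that has a cut and the same state at $u$. Under separation $zr'=f(r)$. The only schedule without pools is $R^0$.*

*(iii) Let $R_n$ be schedules on $(0,u_n]$ with $u_n\to u_\infty$. A subsequence of $R_n(u_nz)/u_n^N$ converges uniformly to a schedule on $(0,1]$. The limiting density is proportional to $g(u_\infty z)$ if $u_\infty>0$, and to $z^{\gamma-1}$ if $u_\infty=0$.*

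By (3), $R/z$ is uniformly bounded. Part (iii) thus shows that an optimal schedule exists.

## 4 Optimal Delegation

### 4.1 Geometric ladders

A line $w\mapsto wQ-P$ with $P>0$ describes a pool only if the pool's mean equals the *required mean*
$$M=Q\,(P/\beta)^{-\alpha}.$$
Among lines through a fixed point with abscissa $w$,
$$\frac{d\log M}{d\log Q}=1-\frac{\alpha wQ}P.\tag8$$

All chords and tangents below are taken in the coordinate $w$. Let $z_1=ze^{-\theta}$ and $z_2=ze^{\theta}$. The chord of $rR^0$ over $[z_1,z_2]$ has
$$Q=r\,\frac{b\sinh N\theta}{N\sinh b\theta}\,z^d,\qquad \frac P\beta=r\,\frac{b\sinh d\theta}{d\sinh b\theta}\,z^N.$$
Consequently
$$\log\frac{m_\gamma(z_1,z_2)}M=\Lambda(\theta)-(1-\alpha)\log r,\tag9$$
where
$$\Lambda(\theta)=\ell((\gamma+1)\theta)-\ell(\gamma\theta)-\ell(N\theta)+(1-\alpha)\ell(b\theta)+\alpha\ell(d\theta).$$
Under $G=z^\gamma$, a ladder whose cuts have ratio $e^{2\theta}$ thus sustains the state $e^{\nu\Lambda(\theta)}$ at every cut. Put $r^*=\exp(\nu\sup_{\theta>0}\Lambda)$.

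**Lemma 2.** *For every $\gamma$, $\Lambda(0+)=0$ and $\Lambda(\theta)\to-\infty$ as $\theta\to\infty$. If $\gamma\le\gamma^*$, then $\Lambda<0$ and $r^*=1$. If $\gamma>\gamma^*$, then $\Lambda$ has exactly one critical point $\theta^*>0$. This point is its maximizer, and $r^*>1$.*

For $\gamma>\gamma^*$, write $\rho^*=e^{2\theta^*}$. The next lemma shows that no schedule, however irregular, sustains a state above $r^*$ near zero.

**Lemma 3.**

*(i) If $G=z^\gamma$, every schedule has $r\le r^*$ at every cut. For general $G$ and any $\varepsilon>0$, there is a neighborhood of zero in which every schedule has $r\le r^*+\varepsilon$ at every cut.*

*(ii) For each $\bar r<r^*$ and all small $u$, some schedule on $(0,u]$ has $r(u)\ge\bar r$.*

*(iii) We have $r^*<r_e$. If $\gamma<\kappa(1)+b\nu$, then $\gamma<\gamma^*$. If $\gamma\ge\kappa(1)+b\nu$, then $\kappa(r^*)\le\gamma-b\nu$.*

### 4.2 The value of a higher state

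With the later cuts held fixed, a higher state lowers the action of the next pool. This may hurt that pool's high types, who can already be underinvesting. The next lemma shows that a higher state is valuable once the later cuts are adjusted, and it bounds that value from below.

**Lemma 4.** *Let $R$ be optimal, let $u$ be a cut of $R$, and let $\hat R$ be any schedule on $(0,u]$ with $\hat R(u)\ge R(u)$.*

*(i) We have $\int_0^u(\hat R-R)\,dG/z\le0$.*

*(ii) The cuts of $R$ accumulate at zero. Fix $\bar\psi>0$ with $(\kappa(r^*)+1-\gamma)\bar\psi<1$. For all sufficiently small cuts $u$ and all such $\hat R$,*
$$\int_0^u\frac{\hat R-R}z\,dG+\bar\psi\,g(u)\big(\hat R(u)-R(u)\big)\le0.\tag{10}$$

We also need to know when merging a short interval raises the state. With $D=D(r)$, define
$$\Gamma(r)=\gamma^*+b(D-d)-\frac{b+1}{2(d-1)}(D-d)^2.\tag{11}$$

**Lemma 5.** *Take a sequence of schedules, each with cuts $z_1<z_2$ and another cut between them. Suppose that $z_2/z_1\to1$, that $r(z_1)\to r<r_e$, and that $\gamma(z)\to\gamma$ uniformly on $(z_1,z_2)$. Let $M$ be the required mean of the chord of $R$ over $[z_1,z_2]$. Let $V>0$ be the conditional variance of $m(z)/z_1$ on that interval. Then*
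$$\log\frac{m(z_1,z_2)}M=\big(\gamma-\Gamma(r)+o(1)\big)V.$$

### 4.3 Optimal reaction sets

**Theorem 1.** *Let $0<a<1$ and $q\ge0$, and let Assumption 1 hold. Every optimal schedule has the following properties.*

*(i) If $\gamma<\gamma^*$, it coincides with laissez-faire on $(0,u]$ for some $u>0$.*

*(ii) If $\gamma>\gamma^*$, its cuts near zero form a sequence $u_1>u_2>\cdots\to0$. If $t_j$ is the reaction paid to the pool $(u_{j+1},u_j)$, then*
$$\frac{u_j}{u_{j+1}}\to\rho^*,\qquad \frac{t_j}{t_{j+1}}\to(\rho^*)^{N-1}.$$
*Every optimal $T$ has infinitely many gaps. In particular, no interval is optimal.*

For power distributions the ladder covers all types.

**Theorem 2.** *Let $G(z)=z^\gamma$ with $\gamma>\gamma^*$. The cuts of every optimal schedule form a sequence $1=u_1>u_2>\cdots\to0$. Hence a set of the form $T=\{0\}\cup\{t_1,t_2,\dots\}$, with $t_j\downarrow0$, is optimal.*

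### 4.4 The loss from interval delegation

First-best surplus is $r_e\Pi^0$. The next theorem says that, for some distributions, a ladder recovers almost all of the signaling loss while an interval recovers almost none.

**Theorem 3.** *Fix $0<a<1$ and $q\ge0$. Over all $G$ satisfying Assumption 1, with any tail exponent,*
$$\sup_G\frac{\Pi^*}{\Pi^I}=r_e.$$

**Proof.** Let $\omega$ be positive and nondecreasing, and let $u$ be a cut. The inequalities of Chebyshev and Jensen, applied on each pool, give
$$\int_0^u\omega\,m^\nu\,dG\le\int_0^u\omega\,z^\nu\,dG,\quad\text{strictly if there is a pool below }u.\tag{12}$$
Maximizing over the action gives $R\le r_e(b/N)(wm)^\nu$. By (12) with $\omega=z^{b\nu-1}$, we get $\Pi^*\le r_e\Pi^0\le r_e\Pi^I$.

For the converse, consider the line of the efficient action of type $1$. It has $M=1$ and meets $r_eR^0$ at $1$. It is flatter than the tangent there and is negative at $w=0$. It is therefore the chord of $r_eR^0$ over $[1/\rho,1]$ for some $\rho>1$. Given $r<r_e$ close to $r_e$, choose $\gamma$ with $m_\gamma(1/\rho,1)=(r/r_e)^{1-\alpha}$.

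Give the cell $(\rho^{-j-1},\rho^{-j}]$ a density proportional to $z^{\gamma-1}$ and mass $\rho^{j(N-1)}$, for $j=0,\dots,n-1$. Continue the last density down to zero. Smooth the finitely many jumps without changing the mass or mean of any cell. Normalization does not affect surplus ratios, so we omit it.

The chords of $rR^0$ over all the cells $j\ge0$ have the correct required means, and hence form a schedule. They lie above $rR^0$, so $\Pi^*\ge r\Pi^0$. Also $\Pi^0\ge(b/N)\rho^{1-N}n$.

Now let $T$ be an interval. Below the top pool, senders stay out or separate, and Lemma 1(ii) gives $R\le R^0$. It remains to bound the surplus of the top pool. Below, $C$ denotes constants independent of $n$.

The mass of $(z,1]$ is at most $Cz^{1-N}$. Write the pool's mass as $Z^{1-N}$. Since $\max\{1,q\}<N-1$, its mean type is at most $CZ$ and its mean receiver type is at most $CZ^q$. By (3) at its lower end, $s^a\le CZ^{d-1}$. Its output is therefore at most $CZ^{1-N+q+d}=C$. Thus $\Pi^I\le\Pi^0+C$. Let $n\to\infty$, and then let $r\to r_e$. ∎

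The distributions in this proof have many modes. The bound $r_e$ tends to $2$ as $a,q\to0$.

## 5 Numerical analysis

A Beta$(p,p')$ distribution satisfies Assumption 1 with $\gamma=p$, and rescaling its support only changes units. Theorem 1 therefore applies to the numerical designs of HSS with $a>0$. For $q=1$, formula (1) gives the following thresholds.

| $a$ | 0.3 | 0.5 | 0.6 | 0.9 |
|---|---|---|---|---|
| $\gamma^*$ | 3.85 | 5.50 | 6.50 | 10.59 |

In their baseline, $a=0.5$ and $q=1$, the lowest types optimally separate under all four of their distributions. The worst-case ratio at these parameters is $r_e\approx1.19$.

Their Design 4 includes $a=0.3$ with Beta$(5,5)$ and Beta$(5,3)$ types. For $1\le q\le1.4$ we have $\gamma^*<5$, so without lotteries a ladder beats their optimal interval. At $q=1$, solving $\Lambda'=0$ gives $\rho^*\approx1.9$. Near the bottom, each grade pays about five times the grade below it.

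## 6 Conclusion

The Interval Delegation Principle depends on lotteries. In the parametrized model with a productive signal and deterministic wages, a thin lower tail makes an asymptotically geometric pay ladder optimal at the bottom of the market.

Three questions remain open. We have not treated $\gamma=\gamma^*$. For $\gamma<\gamma^*$, Theorem 1 does not rule out useful gaps away from the bottom. Finally, our planner selects among stronger monotone equilibria. HSS obtain uniqueness for intervals, and we do not claim it for sets with gaps.

# Appendix

## A Proof of Lemma 1

(i) At a cut, $m(z)\le z$, so $r\le r_e$. The function $F(s)=w\,m(z+)s^a-\beta s^2$ is strictly concave. For $z'>z$, monotonicity of $m$ and (2) give $F(s(z'))\le R(z)\le F(s(z))$. Since $s(z')>s(z)$, the action $s(z')$ lies beyond the peak of $F$. Let $z'\downarrow z$ and use the continuity of $R$.

(ii) For any mean $\tilde m\ge u$, the larger root of $u^b\tilde ms^a-\beta s^2=R(u)$ exists and is at least $s(u)$. It exceeds $s(u)$ unless $\tilde m=m(u)=u$, in which case no pool touches $u$. Each extension is therefore monotone at $u$, keeps $R$ continuous, and keeps $u$ a cut.

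Under separation, (i) and (4) give $zr'=f(r)$. This equation has a forward solution from every state in $[0,r_e]$, and the solution moves toward $1$. Along it $dP=w\,dQ$, which gives $a\,d\log s=(D-1)\,d\log z>0$. A solution that differs from $1$ cannot remain in $[0,r_e]$ as $\log z\to-\infty$. This proves the last claim.

(iii) Rescale the schedules to $(0,1]$. Along a subsequence, the sets of cuts, with $0$ added, converge in the Hausdorff metric to a closed set $K$. By (3) and Helly's theorem, we may assume that the actions converge too. Let $s$ be the left-continuous version of the limit.

Conditional means converge, by continuity or by (7). Outside a countable set, $m_n$ therefore converges to the function $m$ obtained by pooling the gaps of $K$. The identity $R=\int Q\,dw=wQ-P$ passes to the limit, and $R$ converges uniformly. Hence (2) holds with this $m$.

The action $s$ is constant on each gap of $K$. Conversely, if $s$ is a positive constant on an interval, (2) forces $m$ to be constant there. So the pools with positive action are gaps of $K$. Where $s=0$, the value of $m$ is irrelevant. ∎

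## B Proof of Lemma 2

Let $\varphi(x)=x\coth x=1+x\ell'(x)$, and let
$$S=\mathbf 1_{(\gamma,\gamma+1)}-(1-\alpha)\mathbf 1_{(b,N)}-\alpha\mathbf 1_{(d,N)}.$$
Direct calculation gives
$$\Lambda'(\theta)=\int S(\xi)\varphi'(\xi\theta)\,d\xi,\qquad \int S=-2\alpha b,\qquad \int\xi S(\xi)\,d\xi=\gamma-\gamma^*.$$
We have $\varphi'>0$, $\varphi'(x)\sim2x/3$ at zero, and $\varphi'(\infty)=1$. Thus $\Lambda'(\infty)=-2\alpha b<0$.

The elasticity of $\varphi'$ is
$$\frac{x\varphi''}{\varphi'}=\frac{2x(x\cosh x-\sinh x)}{\sinh x\,(\sinh x\cosh x-x)}=\frac{\sum_{n\ge2}32n(n-1)\,x^{2n}/(2n)!}{\sum_{n\ge2}(9^n-1-8n)\,x^{2n}/(2n)!}.$$
The sequence
$$\frac{9^n-1-8n}{n(n-1)}=\int_0^8(8-v)(1+v)^{n-2}\,dv$$
is strictly increasing. A quotient of positive power series whose coefficient ratios strictly decrease is strictly decreasing (the Biernacki–Krzyż rule). So the elasticity is strictly decreasing. It follows that $\varphi'(\xi\theta)/\varphi'(\gamma\theta)$ strictly decreases in $\theta$ if $\xi>\gamma$, and strictly increases if $\xi<\gamma$.

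Suppose that $\gamma\ge\gamma^*$. Then $\gamma+1>N$, so $S\le0$ below $\gamma$ and $S\ge0$ above it. Hence $\Lambda'(\theta)/\varphi'(\gamma\theta)$ strictly decreases from $(\gamma-\gamma^*)/\gamma$ to $-2\alpha b$. This proves the claims for $\gamma\ge\gamma^*$. By (6), $\Lambda$ increases in $\gamma$, which covers $\gamma<\gamma^*$. ∎

## C Proof of Lemma 3

(i) Let $G=z^\gamma$. By Lemma 1(iii), some schedule maximizes $r(1)$. Call the maximum $\bar r$. By scale invariance, $r\le\bar r$ at all cuts. Suppose that $\bar r>r^*$.

The tangent to $\bar rR^0$ at $1$ has $M=\bar r^{1-\alpha}>1$ and $\alpha Q/P=y_e<1$. Steeper lines through the same point have smaller $Q/P$, so by (8) they have larger $M$. The line of type $1$ has $M=m(1)\le1$, and is therefore flatter than the tangent.

Thus $r>\bar r$ just below $1$, and the schedule ends with a pool $(z_1,1)$. Here $z_1>0$ because $R(1)>0$. Since $r(z_1)\le\bar r$, the pool's line is a chord of $\bar rR^0$ over $[z',1]$ for some $z'\in[z_1,1)$. By (9),
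$$M>m_\gamma(z',1)\ge m_\gamma(z_1,1)=M,$$
a contradiction. The claim for general $G$ follows from Lemma 1(iii).

(ii) If $\bar r\le1$, use $R^0$. Otherwise $\gamma>\gamma^*$. By (7) and (9), a chord of $\bar rR^0$ near zero has $m<M$ at a small fixed $\theta=\varepsilon$, and $m>M$ at $\theta=\theta^*$. For every small $z_2$, some $\theta\in(\varepsilon,\theta^*)$ thus gives $m=M$. Start at $u$ and repeat downward. The resulting convex polygon is a schedule.

(iii) Fix $\bar r\in[1,r_e)$ and put $\kappa=\kappa(\bar r)$. Every schedule satisfies, almost everywhere,
$$zR'+\kappa R\le C_{\bar r}\,(wm)^\nu,\qquad C_{\bar r}=\frac bN\big[f(\bar r)+(N+\kappa)\bar r\big].\tag{A1}$$
Indeed, the left side is $(b+\kappa)wms^a-\kappa\beta s^2$. Its maximum over $s$ is a constant times $(wm)^\nu$, attained where $\alpha wQ/P=1-1/D(\bar r)$. When $m=z$, this is the separating action at state $\bar r$, which identifies the constant.

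Suppose that $u$ is a cut and $\gamma(z)\le\kappa+b\nu$ on $(0,u)$. Multiply (A1) by $z^{\kappa-1}$, integrate, and apply (12) with $\omega=z^{\kappa+b\nu-1}/g$. Since $f(\bar r)\le0$, we obtain
$$r(u)\le\bar r.\tag{A2}$$

If $\gamma\ge\kappa(1)+b\nu$, choose $\bar r$ with $\kappa(\bar r)=\gamma-b\nu$. Part (ii) and (A2), applied to $G=z^\gamma$, give $r^*\le\bar r<r_e$. In the other case $\gamma<\gamma^*$ and $r^*=1$, because
$$\gamma^*-\kappa(1)-b\nu=(d-1)\Big(\frac{b+1}2-\frac b{b+1}\Big)>0.\qquad∎$$

## D Proof of Lemma 4

One construction proves both parts. It is used first for (i) and then for (ii).

*Step 1: weights.* For (i), put $z_*=1$ and $\psi\equiv\chi\equiv0$.

Once (i) is known, the cuts must accumulate at zero. Otherwise $R=0$ on a pool $(0,u)$, and $\hat R=R^0$ violates (i).

For (ii), put $B=bD(r^*)+\varepsilon$ and $\sigma=b-1+\gamma-\varepsilon$. Take $\varepsilon>0$ so small that $\sigma>0$ and
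$$\eta:=\min\{1,\;1-(B-\sigma)\bar\psi\}>0.$$
Choose a cut $z_*<1$ such that $\gamma(z)\ge\gamma-\varepsilon$ on $(0,z_*]$, and such that $bD(r)\le B$ at every cut in $(0,z_*]$ of every schedule. Lemma 3 allows this. On this range $z(wg)'\ge\sigma wg$.

Let $L(z)=\log(z_2/z_1)$ if $z$ lies in a pool $(z_1,z_2)$ of $R$, and let $L(z)=0$ at cuts. With $\delta=\eta/(2B)$, define
$$\psi(z)=\min\Big\{\bar\psi,\;\delta\int_z^{z_*}\frac{dx}{x(1+L(x))}\Big\},\qquad \chi=\psi wg.$$
The integral gains at least $1/2$ between any two cuts whose log ratio is at least $1$. Hence $\psi=\bar\psi$ near zero. Moreover,
$$wg+z\chi'-B\chi\ge(\eta-\delta)wg\ge\tfrac12\eta\,wg.\tag{A3}$$

*Step 2: induction on cuts.* For a competing schedule $\hat R$, put $J=(\hat R-R)/w$ and
$$\Omega(z)=\int_0^zJ\,x^{b-1}\,dG(x)+\chi(z)J(z).$$
Let $\Omega_0$ be the value of $\Omega(u)$ for the given $\hat R$. We must show that $\Omega_0\le0$.

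Call a cut $z\in[u,z_*]$ of $R$ *good* if some schedule on $(0,z]$ has $J(z)\ge0$ and $\Omega(z)\ge\Omega_0$. By Lemma 1(iii), there is a largest good cut $z_1$. It suffices to show that $z_1=z_*$. Then optimality gives $\Omega_0\le0$ in case (i), and part (i) at $z_*$ gives it in case (ii).

Suppose that $z_1<z_*$, and let $\hat R$ now be a schedule that makes $z_1$ good. If $J(z_1)=0$, following $R$ makes $z_*$ good. So assume $J(z_1)>0$, and extend $\hat R$ by separation.

In case (ii), let $\hat D=D(\hat r)$. Concavity of $P^\alpha$ gives
$$\frac{P-\hat P}w=J+(m-z)s^a+z(s^a-\hat s^a)\le J+(m-z)s^a+\Big(1-\frac1{\hat D}\Big)\frac{P-\hat P}w.$$
Since $zJ'=-b(P-\hat P)/w$, we obtain
$$zJ'\ge-B\,[J+(m-z)s^a]\quad\text{whenever the bracket is nonnegative.}\tag{A4}$$

*Step 3: no pool of $R$ starts at $z_1$.* Then cuts accumulate at $z_1$ from the right, and $m(z)-z\to0$ as $z\downarrow z_1$. Nearby $J>0$, so $\Omega$ increases in case (i). In case (ii), (A3) and (A4) give
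$$z\Omega'\ge\tfrac12\eta\,wgJ-B\chi(m-z)s^a>0$$
just above $z_1$. A larger cut is good, a contradiction.

*Step 4: a pool $(z_1,z_2)$ of $R$ starts at $z_1$.* Let $s$ and $m$ be its action and mean. Put $\tilde m(z)=m(z,z_2)$ and
$$\Delta=J-(\tilde m-m)s^a=\frac{\hat R-(w\tilde ms^a-\beta s^2)}w.$$
Then $\Delta(z_1)>0$. Let $\zeta$ be the first zero of $\Delta$ in $(z_1,z_2)$, or $z_2$ if there is none. Let $\hat R$ separate up to $\zeta$ and then pool $(\zeta,z_2)$.

We claim that the new pool takes the old action $s$. The peak value of $v\mapsto w\tilde mv^a-\beta v^2$ is at least $r_eR^0\ge\hat R$. So $s$ is never at the peak while $\Delta>0$. By Lemma 1(i), it is beyond the peak at $z_1$. By continuity it is the larger root at $\zeta$, as claimed.

Thus $J=(\tilde m(\zeta)-m)s^a\ge0$ on the new pool, and $J\ge\Delta\ge0$ before it. In case (i), $z_2$ is good.

For case (ii), define on $[z_1,\zeta]$
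$$Y(z)=\int_z^{z_2}x^{b-1}\,dG+\chi(z_2),\qquad \tilde\Omega(z)=\int_0^zJx^{b-1}\,dG+\chi\Delta+Y(\tilde m-m)s^a.$$
Then $\tilde\Omega(z_1)=\Omega(z_1)$ and $\tilde\Omega(\zeta)=\Omega(z_2)$. Let $X=(wg)^{-1}\int_z^{z_2}x^{b-1}\,dG$. Since $b\ge1$,
$$\tilde m-z=\tilde m'\,\frac{G(z_2)-G(z)}{g(z)}\le z\tilde m'X.$$
The bracket in (A4) equals $\Delta+(\tilde m-z)s^a\ge0$. Differentiating $\tilde\Omega$ therefore gives
$$z\tilde\Omega'\ge\Delta\,(wg+z\chi'-B\chi)+z\tilde m's^a\,[Y-\chi(1+BX)].$$

The first term is nonnegative by (A3). For the second, put $\psi_2=\psi(z_2)$. From $z(wg)'\ge\sigma wg$ we get
$$Y\ge wg\,[X+\psi_2(1+\sigma X)]\qquad\text{and}\qquad X\ge\log(z_2/z).$$
Since also $L\ge\log(z_2/z)$ on the pool, we have $\psi-\psi_2\le\delta X/(1+X)$. Hence
$$\frac{Y-\chi(1+BX)}{wg}\ge X\big(1-(B-\sigma)\psi_2\big)-(\psi-\psi_2)(1+BX)\ge(\eta-B\delta)X\ge0.$$
So $\Omega(z_2)\ge\Omega(z_1)$, and $z_2$ is good. This contradiction completes the proof. ∎

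## E Proof of Lemma 5

Rescale so that $z_1=1$. Expectations are conditional on $(z_1,z_2)$. By (3) and (4), the state tends to $r$ uniformly on this interval. By Lemma 1(i), $Q$ and $P$ tend uniformly to their separating values at $r$.

Let $\Delta$ now denote the difference between two types in the interval. By (2), $\Delta P=(1+o(1))\Delta Q$. Together with $\log m=\log Q-\alpha\log(P/\beta)$, this gives, uniformly,
$$\Delta\log Q=(D+o(1))\Delta m,\qquad \alpha\,\Delta\log P=(D-1+o(1))\Delta m.$$

The slope $\bar Q$ of the chord is the average of $Q$ under $dw$. Its intercept term $\bar P$ is the average of $P$ under $dw/w^2$. The densities of these measures with respect to $G$ have elasticities $b-\gamma+o(1)$ and $-b-\gamma+o(1)$.

We use three facts. First, $\operatorname{Cov}(U,U')=\frac12\mathbb E[\Delta U\Delta U']$ for two independent draws. Second, $\Delta m\,\Delta z\ge0$ and $\operatorname{Cov}(m,z)=V$. Third, $\log\mathbb EU=\mathbb E\log U+(\frac12+o(1))\operatorname{Var}\log U$ when the oscillation of $\log U$ tends to zero. They give
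$$\begin{aligned}
\log\bar Q&=\mathbb E\log Q+\big[\tfrac12D^2+D(b-\gamma)+o(1)\big]V,\\
\alpha\log\bar P&=\alpha\,\mathbb E\log P+\big[\tfrac1{2\alpha}(D-1)^2-(D-1)(b+\gamma)+o(1)\big]V,\\
\log m(z_1,z_2)&=\mathbb E\log m+\big[\tfrac12+o(1)\big]V.
\end{aligned}$$
Subtraction yields the result with
$$\Gamma=b(2D-1)+\frac{D^2-1}2-\frac{(D-1)^2}{2\alpha}.$$
Expanding this quadratic about $D=d$ gives (11). ∎

## F Proof of Theorem 1

Let $R$ be optimal. By Lemma 1(ii), part (i) follows once we show that there are no pools near zero.

*Step 1: the case $\gamma<\kappa(1)+b\nu$.* Here $\gamma<\gamma^*$ and $r^*=1$. Put $\kappa=\kappa(1)$. Since $b\nu>1$, we can choose $\bar\psi$ with
$$\max\{0,\kappa+1-\gamma\}<1/\bar\psi<\kappa+b\nu-\gamma.$$
Let $u$ be a small cut. By (A2), $R(u)\le R^0(u)$, so (10) holds with $\hat R=R^0$. Define
$$\lambda(z)=(z/u)^\kappa\bar\psi g(u)+z^\kappa\int_z^ux^{-\kappa-1}\,dG(x).$$
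Then $z\lambda'=\kappa\lambda-g$, and $z\lambda\to0$ at zero.

The elasticity of $\lambda/g$ is $\kappa+1-\gamma(z)-g/\lambda$. It is negative wherever $\lambda/g=\bar\psi$, so $\lambda/g\ge\bar\psi$ on $(0,u]$. It follows that $\omega=z^{b\nu-1}\lambda/g$ is increasing. Integration by parts, (A1) with $\bar r=1$, and (12) give
$$\int_0^u\frac Rz\,dG+\lambda(u)R(u)=\int_0^u\frac\lambda z(zR'+\kappa R)\,dz\le C_1\int_0^u\omega z^\nu\,dG.$$
Equality holds for $R^0$. The inequality is strict if $R$ has a pool below $u$, and that would contradict (10).

From now on assume $\gamma\ge\kappa(1)+b\nu$. By Lemma 3(iii), we may take $\bar\psi$ in (10) as large as we wish.

*Step 2: the state converges.* The function $R/w$ is nondecreasing. With $\sigma>0$ as in Appendix D, for small $u$,
$$\int_0^u\frac Rz\,dG\le\frac{R(u)g(u)}\sigma.$$
Fix $\bar r<r^*$. If $r(u)<\bar r$ at a small cut $u$, apply (10) to the schedule of Lemma 3(ii). This gives $\bar r-r(u)\le r_e/(\sigma\bar\psi)$. Together with Lemma 3(i), it shows that $r\to r^*$ along cuts tending to zero.

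Consider pools tending to zero whose ratios $e^{2\theta}$ stay away from $1$. Their $Q$ and $P$ are asymptotic to those of the corresponding chords of $r^*R^0$. Since $m=M$ on a pool, (7) and (9) give $\Lambda(\theta)\to\sup\Lambda$. By Lemma 2, there is no such sequence if $\gamma<\gamma^*$, and $\theta\to\theta^*$ if $\gamma>\gamma^*$.

*Step 3: the rest of part (i).* Let $\gamma<\gamma^*$, and suppose that pools $(z_1,z_2)$ accumulate at zero. By Step 2, $h=\log(z_2/z_1)\to0$. Let $\hat R$ follow $R$ up to $z_1$ and then separate up to $z_2$. Below, $c$ and $C$ denote positive constants.

Apply Lemma 5 to $\hat R$, with $\Gamma(1)=\gamma^*$ and $V\sim h^2/12$. The chord of $\hat R$ has $M\ge(1+ch^2)\,m(z_1,z_2)$. This chord and the pool's line start at the same point, and both have slope $(1+o(1))z_1^d$. Between them, the right side of (8) is $1/d+o(1)$. Hence
$$\hat R(z_2)-R(z_2)\ge ch^3z_1^N.$$

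On the pool, $R$ lies below the chord, and the chord exceeds $\hat R$ by $O(h^2z_1^N)$. The integral in (10), with $u=z_2$, is therefore at least $-Ch^3z_1^Ng(z_2)$. Taking $\bar\psi>C/c$ gives a contradiction.

*Step 4: part (ii).* Let $\gamma>\gamma^*$. Call a pool *long* if $\theta>\theta^*/2$. By Step 2, as we approach zero, long pools have ratios tending to $\rho^*$ and other pools have ratios tending to $1$. Outside the long pools, Lemma 1(i) and (4) then give $zr'\to f(r^*)<0$.

Since the state converges along cuts, there are infinitely many long pools. For the same reason, if $(z_1,z_2)$ is a long pool and the next one above starts at $z_3$, then $h=\log(z_3/z_2)\to0$, and
$$r(z_3)=r(z_2)+\big(f(r^*)+o(1)\big)h.\tag{A5}$$

Suppose that $h>0$ along a sequence tending to zero. Let $\Phi_{z_1}(\rho)$ be the state reached at $\rho z_1$ by following $R$ up to $z_1$ and then pooling $(z_1,\rho z_1)$. It is a smooth function of $\rho$, $r(z_1)$, and $m(z_1,\rho z_1)/z_1$, because the relevant root is simple.

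Assumption 1 gives $g(z_1x)/g(z_1)\to x^{\gamma-1}$ locally uniformly. Hence $\Phi_{z_1}$ converges in $C^1$ near $\rho^*$ to a function $\Phi$. Lemma 3(i) gives $\Phi\le r^*$, and Step 2 gives $\Phi(\rho^*)=r^*$. Thus $\Phi'(\rho^*)=0$.

The single pool $(z_1,z_3)$ therefore ends at state $r(z_2)+o(h)$, which exceeds (A5). Its line meets $R$ at $z_1$ and lies above $R$ at $z_3$. By convexity it lies above $R$ in between. This contradicts Lemma 4(i). So near zero the long pools are adjacent, and $u_j/u_{j+1}\to\rho^*$.

Finally, let $P_j$ be the value of $P$ on $(u_{j+1},u_j)$. By Step 2, $P_j/u_j^N$ has a positive limit. Sender indifference gives $t_j-t_{j+1}=(P_j-P_{j+1})/u_{j+1}$, which is asymptotic to a positive multiple of $u_j^{N-1}$. Receiver participation gives $t_j\to0$. The Stolz–Cesàro theorem yields $t_j/t_{j+1}\to(\rho^*)^{N-1}$. The gaps in $T$ follow from Proposition 1(iii). ∎

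## G Proof of Theorem 2

We first show that
$$\Gamma(r)<\gamma\quad\text{for all }r\le r^*.\tag{A6}$$
By (11), $\Gamma\le\gamma^{**}:=\gamma^*+\dfrac{b^2(d-1)}{2(b+1)}$. So we may assume $\gamma\le\gamma^{**}$.

For $\gamma\in[\gamma^*,\gamma^{**}]$, define $r_\gamma$ by $D(r_\gamma)=d+(\gamma-\gamma^*)/b$. By (11), it suffices to show that $r^*<r_\gamma$ when $\gamma>\gamma^*$. Both equal $1$ at $\gamma^*$. By (6), $(1-\alpha)\log r^*$ grows in $\gamma$ at rate at most $1/(\gamma(\gamma+1))$.

Substituting $y=y_eD/(D-1)$ in the formula for the state and differentiating gives
$$(1-\alpha)\frac{d\log r}{dD}=\frac1{D(D-1)\left[b+\frac{b+1}{d-1}(D-d)\right]}.$$
On our range the bracket is at most $3b/2$. With $\kappa=\kappa(r_\gamma)$, the function $(1-\alpha)\log r_\gamma$ thus grows at rate at least $2/(3\kappa(\kappa+b))$. Also $\kappa\le\frac32b(d-1)$, so
$$\gamma=b+\kappa+\tfrac12(b+1)(d-1)\ge b+\tfrac43\kappa.$$
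Hence $\gamma(\gamma+1)>\frac32\kappa(\kappa+b)$, which proves (A6).

Now suppose that the cuts of an optimal schedule accumulate at $z_0>0$. Then $z_0$ is a cut, and $r(z_0)\le r^*$ by Lemma 3(i). Choose cuts $z_1<z_2$ tending to $z_0$, with another cut between them. By Lemma 5 and (A6), eventually $m(z_1,z_2)$ exceeds the required mean of the chord.

The chord's action $\bar s=\sqrt{\bar P/\beta}$ then satisfies $z_1^bm(z_1,z_2)\bar s^a-\beta\bar s^2>R(z_1)$. So the single pool $(z_1,z_2)$ takes an action above $\bar s$, and its line is steeper than the chord. That line lies strictly above $R$ on $(z_1,z_2]$, contradicting Lemma 4(i). The cuts therefore accumulate only at zero. Theorem 1(ii) and Proposition 1(ii) complete the proof. ∎
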